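# Asymptotic calibration at rate $t^{-3/4+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## SUMMARY

How quickly can probability forecasts for an arbitrary binary sequence be brought into agreement with the observed frequencies? Foster and Vohra proved that a forecaster who randomises can drive the calibration component of the Brier score to zero, even when Nature reacts to all of his past forecasts. Later work gave the rate $t^{-2/3}$ after $t$ rounds, up to logarithmic factors. We show that, in the same game and for the same score, one randomised rule attains the rate $t^{-3/4+\varepsilon}$ for every $\varepsilon>0$, both in expectation and almost surely. The rule is obtained through the minimax theorem. We do not determine the optimal exponent.

*Some key words:* Adaptive adversary; Brier score; Calibration; Minimax theorem; Random walk; Rate of convergence.

## 1. INTRODUCTION

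A forecaster is calibrated if rain falls on about a fraction $p$ of the days for which he announced probability $p$ (Dawid, 1982). No deterministic rule is calibrated on all sequences (Oakes, 1985), but Foster & Vohra (1998) showed that a randomised rule can be. They measured error by the calibration score $C_t$, the mean squared distance between forecasts and the corresponding frequencies. For a version of this score averaged over the randomisation they noted the rate $t^{-1/3}$.

The best published rate that we know of is $t^{-2/3}$, up to logarithmic factors. See Foster & Hart (2023) and Luo, Senapati & Sharan (2025) for $C_t$, and Fishelson et al. (2025) for the averaged score. The exponent comes from a simple balance: with $k$ forecast values, rounding contributes $k^{-2}$ and sampling noise contributes $k/t$. To do better, the forecaster must undo noise that has already occurred.

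For absolute rather than squared error, this possibility has been studied through the sign preservation game of Qiao & Valiant (2021). Dagan et al. (2025) used it to bring the exponent of the cumulative absolute error below $2/3$. Dai & Fishelson (2026) and Chen (2026) gave explicit exponents. Zou (2026) and Noarov (2026) characterised the optimal one, which Noarov places between $0.58008$ and $0.60791$. These upper bounds do not by themselves improve the rate for $C_t$. A rarely used forecast adds little to the absolute error, but it can add as much to $C_t$ as a heavily used one.

Our purpose is to replace $t^{-2/3}$ by $t^{-3/4+\varepsilon}$, for binary outcomes and an adaptive adversary. There are two main devices. The first is a potential, the expected maximum of a random walk added to a rising wall, which limits the number of places where noise can be left uncorrected. The second is to give forecast values a deliberate bias before they are needed, so that noise cannot later change the sign of their error.

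Several ingredients are borrowed. Section 4 uses the minimax argument of Hart (2022), which is also reported by Foster & Vohra (1998). Correcting old errors before making new ones is from Dagan et al. (2025). Tracking observed residuals at forecasts placed outside their cells, and splitting cells into residue classes, follow Chen (2026) and Zou (2026). The choice between accepting a one-sided error and moving to a finer grid appears in Zou (2026), and unequal weights for the two signs in Noarov (2026). Perturbed maxima go back to Hannan (1957) and Kalai & Vempala (2005). The wall was suggested by the self-repelling motion of Tóth & Werner (1998).

## 2. NOTATION AND DEFINITIONS

Write $X_t\in\{0,1\}$ for the outcome and $f_t\in[0,1]$ for the forecast in round $t$. Let $n_t(p)$ count the rounds up to $t$ with forecast $p$, and let $\rho_t(p)$ be their mean outcome. The calibration score is

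$$C_t=\sum_p\{\rho_t(p)-p\}^2\,\frac{n_t(p)}t .$$

A group of $N$ rounds with common forecast $p$ has *balance* $B=\sum(X_s-p)$ and *score* $B^2/N$, where $0/0=0$. Thus $tC_t$ is the total score when rounds are grouped by forecast. By the Cauchy–Schwarz inequality,

$$\frac{(B+B')^2}{N+N'}\le\frac{B^2}N+\frac{B'^2}{N'},\tag{1}$$

so any finer grouping gives an upper bound on $tC_t$. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

## 3. RULES OF THE GAME

In each round the statistician chooses $f_t$ and Nature simultaneously chooses $X_t$. Either may randomise. Nature knows the statistician's rule and sees every earlier forecast and outcome; only the current draw is hidden from her. This is the adaptive adversary of Foster & Vohra (1998).

THEOREM 1. *For binary outcomes there is a randomised forecasting rule with the following property. For each $\varepsilon>0$ there is a constant $K_\varepsilon$ such that, against every adaptive adversary,*

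$$E(C_t)\le K_\varepsilon\,t^{-3/4+\varepsilon}\quad(t\ge1),\qquad t^{3/4-\varepsilon}C_t\to0\ \text{ almost surely}.$$

The rule depends neither on $\varepsilon$ nor on a horizon.

## 4. A REDUCTION BY THE MINIMAX THEOREM

Let $T$ be a power of $2^{12}$. Consider the finite game with $T$ rounds, forecasts in $\{0,1/T,\ldots,1\}$, and loss $\max_{t\le T}tC_t$. It suffices to show that its value is $O(T^{1/4+\varepsilon})$ for every $\varepsilon>0$.

To see this, play optimal strategies in successive epochs of lengths $T_k=2^{12k}$, and let $Y_k$ be the loss in epoch $k$. If round $t$ is in epoch $k$, then $T_k\le2^{12}t$ and, by (1), $tC_t\le Y_1+\cdots+Y_k$. This gives the bound on $E(C_t)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Y_k\le T_k^{1/4+\varepsilon/2}$ for all large $k$, which gives the second assertion.

By the minimax theorem we may bound the value by fixing a mixed strategy of Nature and finding a good reply to it. The statistician then knows the conditional probability $q_t$ that $X_t=1$ given the past. We work in this setting in §§5 and 6.

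## 5. CONSTRUCTING THE FORECAST

Fix $\theta\in(\frac12,1)$, take $T$ large, and put $\Delta=T^{-1/4}$ and $L=8\log T$. The letter $K$ denotes constants that depend only on $\theta$. Unspecified choices are made in any fixed order.

*Accounts.* An account has a fixed value $p\in[-1,2]$, a count $N$ and a balance $B$, the last two initially zero. To *play* it is to forecast the point of $[0,1]$ nearest to $p$, add one to $N$, and add $X_t-p$ to $B$. A play changes $B$ by at most 2. If $p\notin[0,1]$, the balance of any group of rounds is no larger in absolute value at the truncated forecast than at $p$, so we may ignore truncation. Different accounts may have the same value.

An account may be marked *high* or *low*. A high account is *repairable* when $q_t\le p$, and a low account when $q_t\ge p$. Playing it then is a *repair*.

An account may also be given a *primer*, which has the same value and its own count and balance. The primer is *finished* as soon as its count is at least $T^{1/12}$ with balance in $[-2,2]$, or its count reaches $T^{1/4}$. Primers are never marked. They serve to dilute the small balances that repairs leave behind.

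*One round.* The statistician takes the first of these steps that applies.

*Step* 1. If an account is repairable, repair it.

*Step* 2. If an unfinished primer has value within $2\Delta$ of $q_t$, play it.

*Step* 3. Otherwise call the round *open*, and search the levels $D=\Delta,\Delta/2,\ldots,T^{-1/2}$ in order. Level $D$ has cells $[iD,(i+1)D)$. The round passes level $\Delta$ automatically. To pass a finer level it must pass a filter and then a reflected filter, described below; either may end the search by repairing or selecting an account. Each cell has a *local account* of value $iD$. Once the round has passed level $D$, the local account of the cell containing $q_t$ is selected if it has been played in fewer than $D^{-2}$ open rounds. Otherwise the search continues. It cannot continue beyond the last level, where $D^{-2}=T$.

The selected account is played, with one exception. If its value is within $\Delta$ of $q_t$ and it has no primer, we create its primer and play that instead. A local account is high exactly when $B>2$, and low exactly when $B<-2$.

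*Filters.* Fix a level $D<\Delta$, and put

$$n=1/D,\qquad\sigma=T^{1/4}n^{-1/2}\in[1,T^{1/8}].$$

There is one filter for each $r\in\{0,1,2\}$. Its *sites* $x=1,\ldots,n$ are the cells of index $3(x-1)+r$, and it handles the rounds in which $q_t$ lies in one of them. The three reflected filters are defined in the same way, with $X_t,q_t,p$ replaced by $1-X_t,1-q_t,1-p$. Everything proved below about a filter holds for these by symmetry. A *block* is a set of sites $\{(j-1)R+1,\ldots,jR\}$, where $R\le n$ is a power of two.

Each filter keeps a *wall* $w(0),\ldots,w(n+1)$. The ends are fixed at $w(0)=w(n+1)=Ln^\theta$. The other entries start at zero and can only rise. Write $w_I=\max_{x\in I}w(x)$.

Let $\xi_0,\ldots,\xi_n$ be independent, with $\xi_i$ having density $(2s_i)^{-1}e^{-|z|/s_i}$, where $s_i=\gcd(i,n)^\theta$. Put $W(x)=\sum_{i<x}\xi_i$ and $g=w+W$. These variables are never sampled. They enter only through expectations, denoted by $E_W$. For a site $x$, and a block $I$ with last site $e_I$, define

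$$\Psi=E_W\max_{0\le y\le n+1}g(y),\qquad h(x)=E_W\Big\{g(x)-\max_{y<x}g(y)\Big\}^+,$$

$$F_I=\max_{y>e_I}g(y)-W(e_I),\qquad\kappa_I(u)=E_W(u-F_I)^+ .$$

Informally, $\sigma h(x)$ is the score we can afford from positive balances at $x$, and $\sigma\kappa_I(w_I)$ is the score we can afford from negative balances in $I$.

*Funds.* The filter has a *fund* $(I,\beta)$ for each block $I$ and each power of two $\beta\in[T^{-2},T^2]$. Let $\delta$ be the largest power of two not exceeding

$$\min\{D,(|I|D/T)^{1/4}\}.$$

The fund has one account, of value $(j+2)\delta$, for each interval $[j\delta,(j+1)\delta)$ that meets $[0,1]$ and lies in a site of $I$. The account is said to belong to that site.

The *load* of the fund is $\sum(B^-)^2/N$, summed over its accounts. The fund is *exhausted* from the moment its load is at least $\beta$ until the load returns to zero. It is *backed* when $\sigma\kappa_I(w_I)\ge\beta$, and *active* when it is backed and not exhausted.

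The fund is *plain* if $\delta=D$. This is always so when $|I|=n$. Every account of a plain fund is *ready*. In any other fund, an account is ready from the moment that $B\le-L/\delta$ until a repair under a low mark leaves it with $B>-L/\delta$.

An account of a fund is high exactly when $B>2$. Low marks are placed by (b) below, and are removed as soon as $B\ge0$ or the fund is active.

When $q_t$ lies in site $x$, the filter takes the first of these actions that applies.

(a) If $h(x)\ge1/\sigma$, let the round pass.

(b) If an inactive fund whose block lies entirely to the left of $x$ has an account with $B<0$, mark that account low and repair it.

(c) If an active fund has a ready account whose interval contains $q_t$, select it. Playing it is a *near play*.

(d) If an active fund has $x$ in its block, and its rightmost unready account belongs to a site to the right of $x$, select that account. Playing it is an *advance play*.

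(e) Otherwise *raise* $w(x)$ by one and return to (a).

The loop ends because $h(x)\to\infty$ as $w(x)\to\infty$. The spacing of the sites gives

$$q_t-p\ge D\ \text{ in (b)},\qquad\delta<p-q_t\le2\delta\ \text{ in (c)},\qquad D\le p-q_t\le3|I|D\ \text{ in (d)}.\tag{2}$$

All forecasts are multiples of $1/T$, as §4 requires.

THEOREM 2. *For every mixed strategy of Nature, this reply satisfies*

$$E\Big(\max_{t\le T}tC_t\Big)\le KL^7T^{\theta/2}.$$

## 6. PROOF OF THE BOUND

We first show that $\Psi$ stays small in each filter. We then show that the score is controlled by these potentials.

Fix a filter. Telescoping the running maximum of $g$ from the left gives the first inequality in

$$\sum_xh(x)\le\Psi,\qquad\sum_{|I|=R}\kappa_I(w_I)\le\Psi.\tag{3}$$

For the second, choose $y\in I$ with $w(y)=w_I$. Since $W(y)-W(e_I)$ is centred and independent of $F_I$, Jensen's inequality gives $\kappa_I(w_I)\le E_W\{\max_Ig-\max_{z>e_I}g(z)\}^+$. These terms telescope from the right.

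Shifting $\xi_i$ by $v$ changes its density by a factor of at most $e^{|v|/s_i}$. The increments entering and leaving a block $I$ have $s_i\ge|I|^\theta$. Hence

$$\kappa_I(u+v)\le\exp(v/|I|^\theta)\,\kappa_I(u)\qquad(v\ge0).\tag{4}$$

The function $\kappa_I$ changes only at raises to the right of $I$. Each of these lowers it, by a factor of at most $e$.

The increments inside $I$ satisfy $s_i^2\le\frac12|I|^{2\theta}$ and, because $\theta>\frac12$, $\sum s_i^2\le K|I|^{2\theta}$. Put $M_I=\max_IW-W(e_I)$ and $O_I=\max_IW-\min_IW$. Doob's $L^2$ inequality, followed by symmetry and Markov's inequality, gives

$$E_W\exp(M_I/|I|^\theta)\le4\prod_i(1-s_i^2/|I|^{2\theta})^{-1}\le K,\qquad\operatorname{pr}_W(O_I>u|I|^\theta)\le Ke^{-u/2}.\tag{5}$$

Fix $A=A(\theta)>1$ such that $\operatorname{pr}_W\{O_I>(A-1)|I|^\theta\}\le\frac12$ for every block.

By (5), $h(x)\ge w(x)-\max_{y<x}w(y)-Kn^\theta$. A raise requires $h(x)<1$, so induction on $x$ gives $w(x)\le(L+Kx)n^\theta\le KT$. There are therefore at most $KT^{3/2}$ raises, and $\sigma\kappa_I(w_I)<T^2$ at all times.

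The *height* of a raise at $x$ is the value of $w(x)$ just before it, and its *cost* is the increase in $\Psi$. Let $J$ be the largest block containing $x$ such that, just before the raise,

$$w(y)\le w(x)-A|J|^\theta\quad\text{for all }y\in J\text{ with }y<x.\tag{6}$$

The *frame* of the raise is the block of size $2|J|$ containing $J$, or $J$ itself if $|J|=n$.

LEMMA 1. *Any set of raises with frame $I$ and heights at most $u$ has total cost at most $K\sigma^{-1}|I|^{-\theta}\kappa_I(u)$, where $\kappa_I$ is evaluated at the time of the earliest of them.*

*Proof.* Consider one raise, and put $R=|J|$. Just before it, let

$$U=g(x)-\max_{y<x}g(y),\qquad V=g(x)-\max_{y>x}g(y).$$

These depend on disjoint sets of increments, so the cost is

$$\int_0^1\operatorname{pr}_W(U>-v)\operatorname{pr}_W(V>-v)\,dv.$$

Write $U=\min(U_1,U_2)$. Here $U_1$ uses the sites of $J$ to the left of $x$, and is infinite if there are none, while $U_2$ uses the points to the left of $J$. By (6), $\operatorname{pr}_W(U_1\ge R^\theta)\ge\frac12$. Shifting the increment that enters $J$ gives $\operatorname{pr}_W(U_2\ge R^\theta)\ge e^{-2}\operatorname{pr}_W(U>-1)$. Both events are increasing in the $\xi_i$, and increasing events of independent variables are nonnegatively correlated (Harris, 1960). Thus

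$$1/\sigma>h(x)\ge\tfrac12e^{-2}R^\theta\operatorname{pr}_W(U>-1).$$

Since $U_1$ is independent of $V$, the cost is at most

$$4e^2\sigma^{-1}R^{-\theta}\,E_W\int_0^11(U_1>0,\ V>-v)\,dv.$$

Now fix $W$. When the indicator equals one, $g(x)+v$ lies between the values of $\max_Jg$ before and after the raise. This maximum never falls, so different raises with the same $J$ sweep out disjoint sets of levels. All these levels lie between $W(e_I)+F_I$, evaluated at the earliest raise, and $u+1+\max_IW$. The sum of the expected integrals is therefore at most

$$E_W(u+1+M_I-F_I)^+\le K\kappa_I(u),$$

by (4), (5) and the independence of $M_I$ and $F_I$. A frame arises from at most three blocks $J$, each with $|J|\ge|I|/2$. □

An open round reaches level $D$ only where a local account of level $2D$ has been played $(2D)^{-2}$ times. Consequently

$$\text{at most }K\min(1/D,\,TD^2)\le KT^{1/3}\text{ cells of level }D\text{ are ever reached.}\tag{7}$$

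LEMMA 2. *Let $H_{I,\beta}$ be the number of times that the fund $(I,\beta)$ becomes exhausted. For each $R$ and $\beta$,*

$$E\sum_{|I|=R}\beta H_{I,\beta}\le KL^2(RDT)^{1/2}.$$

*Proof.* Each period without exhaustion begins with zero load. So $\beta H_{I,\beta}$ is at most the sum of the changes in load over the rounds that begin with the fund not exhausted.

Consider a play of an account with balance $B$ and count $N$, and put $d=p-q_t$. Afterwards the conditional expectation of $(B^-)^2$ is at most $(B^-+d)^2+1$. We bound the expected increase in load for each kind of play.

* In a near play it is at most $4\delta^2+1/(N+1)$, by (1) and (2).
* In an advance play $B^-<L/\delta$ and $d\le3RD\le3$. As $\delta\le D$, the increase is at most $KLRD/\{\delta(N+1)\}$.
* In a repair under a low mark $d\le0$. The inequality $\{(B+z)^-\}^2\le(B^-)^2-2B^-z+z^2$ bounds the increase by $4/(N+1)$.
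* A repair under a high mark leaves the load unchanged.

The terms $4\delta^2$ sum to at most $4\delta^2T\le4(RDT)^{1/2}$, and $\sum1/(N+1)\le L$ for each account. If the funds are plain, there are no advance plays, and by (7) at most $KTD^2=KT\delta^2\le K(RDT)^{1/2}$ accounts are played. Otherwise the funds have at most $K/\delta$ accounts together, and $\delta\ge\frac12(RD/T)^{1/4}$. The remaining terms then sum to at most $KL^2RD/\delta^2\le KL^2(RDT)^{1/2}$. □

THEOREM 3. *In each filter, the final value of $\Psi$ satisfies $E(\sigma\Psi)\le KL^5T^{\theta/2}$.*

*Proof.* Initially $\Psi\le KLn^\theta$. For a raise at $x$ with height $u$ and frame $I$, let $\beta$ be the power of two with

$$\beta\le\sigma\kappa_I(u-A|I|^\theta-1)<2\beta.\tag{8}$$

Discard the raise if $\beta<T^{-2}$, or $u\le w_I-L|I|^\theta$, or $u\le An^\theta$. Its cost is then at most $KT^{-2}$. In the first case this follows from Lemma 1 and (4). In the second, $x$ can become the maximum only if $O_I\ge L|I|^\theta-1$. In the third, it can do so only if $W(x)\ge(L-A-1)n^\theta$. By (5) and the tail of $\xi_0$, both events have probability at most $Ke^{-L/4}$. The discarded raises thus cost at most $K$ in all.

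Assign each remaining raise to the fund $(I,\beta)$, which is backed by (8). There are two cases.

*Case* 1: *the fund is exhausted.* Group together the raises assigned to it during one period of exhaustion. By (b), there is no raise to the right of $I$ in that period, so $\kappa_I$ is constant. Apply Lemma 1 with the largest height in the group. By (4) and (8), the group costs at most

$$K\sigma^{-2}|I|^{-\theta}\beta.\tag{9}$$

*Case* 2: *the fund is not exhausted.* It is then active. Since (c) did not apply, it is not plain, so $I\ne J$. By the maximality of $J$ there is a site $y<x$ in $I$ with $w(y)>u-A|I|^\theta$. The right-hand side is positive, so $y$ has been raised.

From just before the last raise at $y$ until now, $w_I$ has exceeded $u-A|I|^\theta-1$, and the function $\kappa_I$ has not increased. By (8), the fund has been backed throughout. Suppose that it has also been unexhausted throughout. Then it has been active, and has carried no low marks. At the last raise at $y$, action (d) did not apply, so all its accounts belonging to sites to the right of $y$ were ready. They are still ready, so (c) applies now, a contradiction.

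The fund's most recent period of exhaustion therefore ended after the last raise at $y$. Let $u_0$ be the value of $w_I$ when it ended. Then $u_0\ge w(y)$, and the raise was not discarded, so

$$u_0-L|I|^\theta<u<u_0+A|I|^\theta.$$

Cut this range into at most $KL$ intervals of length at most $|I|^\theta$. Group together the raises of Case 2 that have the same fund, the same most recent exhaustion, and heights in the same interval. Apply Lemma 1, and use (4) and (8) at the earliest raise of the group. Again the group costs at most (9).

Each exhaustion thus accounts for at most $KL$ groups. There are at most $KL$ block sizes and $KL$ values of $\beta$. Since $R^{1/2-\theta}\le1$, Lemma 2 gives

$$E(\Psi)\le KLn^\theta+KL^5\sigma^{-2}(DT)^{1/2}=KLn^\theta+KL^5n^{1/2}.$$

Finally, $\sigma n^\theta\le T^{\theta/2}$ because $n\le T^{1/2}$. □

We turn to the score. Let $Z$ be the sum over all filters of the final values of $\sigma\Psi$, so that $E(Z)\le KL^6T^{\theta/2}$.

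Let $\mathcal G$ be the event that, for every account and every primer, the sum of $X_t-q_t$ over any $k$ consecutive plays has absolute value at most $(Lk)^{1/2}$. There are at most $T$ possible accounts and primers. The Azuma–Hoeffding inequality therefore gives $\operatorname{pr}(\mathcal G^c)\le2T^3e^{-2L}\le1/T$. As $tC_t\le T$, the complement of $\mathcal G$ contributes at most one to the expectation in Theorem 2.

On $\mathcal G$, a ready account of a fund that is not plain cannot become high. Indeed, since it last had $B\le-L/\delta$ it has received only near plays, and after $k$ of them

$$B\le-L/\delta-k\delta+(Lk)^{1/2}<0.$$

LEMMA 3. *On $\mathcal G$, at most $K(T^{1/4}+Z)$ accounts are marked at any time.*

*Proof.* Fix a time $t$. Call an open round $s\le t$ *extreme at level $D$* if it passed level $D$ and the later open rounds up to $t$ either all have $q\ge q_s-2D$ or all have $q\le q_s+2D$.

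Suppose that $D<\Delta$. In the first case, the filter that passed round $s$ at site $x$ has made no later raise to the left of $x$, so $h(x)\ge1/\sigma$ still holds. By (3) it has at most $\sigma\Psi$ such sites. The reflected filters deal with the second case. Hence the values $q_s$ of the rounds extreme at level $D$ are covered by $Z_D$ intervals of length $D$, where we can take $Z_\Delta=T^{1/4}+1$ and $\sum_DZ_D\le T^{1/4}+1+Z$.

In an open round, $q$ lies above the value of every high account and below the value of every low account. A marked local account has carried its present mark since its last play in an open round. That round is therefore extreme at the account's level $D$, and there are at most $2Z_D$ such accounts.

Next consider the high accounts in the unreflected filters of level $D$. Let $s$ be the round in which one of them last became high. This was an advance play or a near play in a plain fund, so $p\ge q_s+D$ by (2). All later open rounds have $q>p$. Thus $s$ is extreme at level $2D$, and the values $q_s$ of different such accounts differ by more than $D$. There are at most $KZ_{2D}$ of them.

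A low account last received its mark from (b), with $p\le q_s-D$, and all later open rounds have $q<p$. The same count applies. Reflection completes the proof. □

*Proof of Theorem 2.* Work on $\mathcal G$ at any time $t\le T$. Pool each account with its primer, whose balance and count we write as $B^*$ and $N^*$; both are zero if there is no primer. By (1),

$$tC_t\le3\sum\frac{\{(|B|-4)^+\}^2}N+48\sum_{N>0}\frac1{N+N^*}+3\sum\frac{(B^*)^2}{N^*}.\tag{10}$$

*The first sum.* An unmarked local account contributes nothing. For a marked one, look back to the last time that $|B|\le2$. Since then, repairs have had drift towards zero, and plays in open rounds have had total drift at most $D\min(N,D^{-2})\le N^{1/2}$. Its contribution is thus at most $KL$. Similarly, a fund account with positive balance contributes nothing unless it is high, in which case $B\le4+(LN)^{1/2}$.

Now consider the negative balances of a fund. If it is not exhausted, they contribute less than $\beta$. If it is exhausted, its load was below $\beta$ just before the play that exhausted it. That play changed one balance by at most 2, and only repairs have followed. An account that has been repaired since then and still has negative balance is marked low, and its $B^-$ has grown by at most $(LN)^{1/2}$. So the contribution is at most $2\beta$, plus $2L$ for each marked account.

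A load can become positive only while the fund is backed. While it is positive, (b) permits a raise to the right of $I$ only if the fund is active. Hence every fund with positive load has $\beta\le e\sigma\kappa_I(w_I)$. Summing over $\beta$, then over blocks by (3), and then over block sizes and filters, the total of $\beta$ over these funds is at most $KLZ$. With Lemma 3, the first sum in (10) is at most $KL(T^{1/4}+Z)$.

*The second sum.* In a fund that is not plain, $\delta^4\ge D/(16T)\ge\delta/(16T)$, so $1/\delta\le KT^{1/3}$. Together with (7), this shows that at most $KL^3T^{1/3}$ accounts are ever selected. Those with $N+N^*\ge T^{1/12}$ therefore contribute at most $KL^3T^{1/4}$.

Take any other account with $N>0$. It has no finished primer, so each time it was selected and played it was more than $\Delta$ from $q$. These were all advance plays, in a fund with $3|I|D>\Delta$. The account has never been ready, since readiness requires $N\ge L/(2\delta)\ge T^{1/12}$. Action (d) takes the rightmost unready account, so each fund contains at most one account of this kind. There are at most $KL^2T^{1/4}$ such funds, and the second sum is at most $KL^3T^{1/4}$.

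*The third sum.* The total absolute drift of a primer is at most $2\Delta T^{1/4}=2$, so its score is always at most $KL$. By Step 2, the values of unfinished primers are more than $\Delta$ apart. Unfinished primers thus contribute at most $KLT^{1/4}$.

A primer that finishes with $|B^*|\le2$ has score at most $4T^{-1/12}$. Any other finished primer has $N^*=T^{1/4}$, and score at most $KL^{1/2}|B^*|T^{-1/8}$. To bound the expectation of $|B^*|$, condition on the past at the primer's creation. Its first $T^{1/12}$ plays contribute noise with expected absolute value at most $T^{1/24}$. After those it is played only when $|B^*|>2$, so a play cannot reverse the sign of $B^*$, and $|B^*|$ changes by a martingale increment plus drift. Its final value therefore satisfies $E|B^*|\le T^{1/24}+2$.

Each primer's expected score on finishing, restricted to $\mathcal G$, is thus at most $KL^{1/2}T^{-1/12}$. There are at most $KL^3T^{1/3}$ primers, so the expected total of these scores is at most $KL^4T^{1/4}$.

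None of the three bounds depends on $t$. Taking expectations and using $E(Z)\le KL^6T^{\theta/2}$ proves Theorem 2. □

Since $\theta$ may be arbitrarily close to $\frac12$, Theorem 1 follows by §4.

## 7. DISTRIBUTIONAL FORECASTS

Foster & Vohra (1998) also allow the statistician to announce a distribution $\mu_s$ over forecast values. For finitely supported distributions their averaged score is

$$\tilde C_t=\frac1t\sum_p\frac{\{\sum_{s\le t}\mu_s(p)(X_s-p)\}^2}{\sum_{s\le t}\mu_s(p)}.$$

COROLLARY. *There is a deterministic distributional forecast such that $\tilde C_t\le K_\varepsilon t^{-3/4+\varepsilon}$ for every binary sequence, every $t\ge1$ and every $\varepsilon>0$.*

*Proof.* Run the rule of Theorem 1 against a fixed sequence, and let $\mu_s$ be the marginal distribution of $f_s$. It depends only on $X_1,\ldots,X_{s-1}$. For the balance $B$ and count $N$ of each forecast value, $\{E(B)\}^2/E(N)\le E(B^2/N)$. Hence $\tilde C_t\le E(C_t)$. □

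## 8. DISCUSSION

Theorem 1 reduces the number of rounds needed for an expected calibration score of $\eta$ from about $\eta^{-3/2}$ to $\eta^{-4/3-o(1)}$. The quantity $tC_t$ is also the largest saving in total Brier loss obtainable by relabelling the forecasts in hindsight. This swap regret can therefore be held to $t^{1/4+o(1)}$.

We have not shown that the exponent $3/4$ is optimal. The mean absolute calibration error is at most $C_t^{1/2}$, so the lower bound of Noarov (2026) quoted in §1 rules out $E(C_t)=O(t^{-0.84})$ uniformly over adversaries. The optimal exponent thus lies between $0.75$ and $0.84$.

Two further limitations should be noted. The reply of §5 is explicit, but we make no claim that the minimax rule of §4 can be computed efficiently. The argument also uses the ordering of $[0,1]$ throughout, and so applies only to binary outcomes.
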